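# Function Values Are Necessary for Deterministic Acceleration in Large-Scale Star-Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many conjugate gradient and quasi-Newton methods use function values in addition to gradients, in the expectation that this helps on large nonconvex problems. We prove that function values can change the order of the complexity. Suppose that a deterministic method evaluates $N$ gradients and at most $M\le N$ function values. In every dimension $n\ge 18N$ there is a star-convex function, with an $L$-Lipschitz gradient and a minimizer at distance $R$ from the initial point, on which its error is at least $cLR^2/((M+1)N\log 2N)$. Without function values, steepest descent is therefore optimal among deterministic methods up to one logarithm. With them, known methods attain the order $N^{-2}$ up to logarithms. We also obtain lower bounds for quasar-convex functions, strongly star-convex functions and inexact function values.

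**Key Words.** function value information; star-convexity; acceleration; complexity lower bound.

**AMS subject classifications.** 90C26, 90C60.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $n$ is large, the gradient $g=\nabla f$ is $L$-Lipschitz, and $f$ has a minimizer $x^*$ with value $f^*$. Write $f_k=f(x_k)$, $g_k=g(x_k)$ and $s_k=x_{k+1}-x_k$. Building on modified secant equations [12], Yuan and Zhang [13] correct the Hestenes-Stiefel formula by means of

$$\rho_k=2(f_k-f_{k+1})+(g_{k+1}+g_k)^Ts_k. \tag{1.2}$$

Their premise, supported by experiments, is that function values improve methods for large nonconvex problems. Yet a function value adds only one number to the $n$ numbers in a gradient. Can it achieve something that no use of the gradients alone can achieve?

For the two standard smooth classes the answer is no, as far as the dimension-free order of complexity is concerned. Nesterov's method is optimal for convex functions [7, 8], steepest descent is optimal for finding stationary points of nonconvex functions [1], and neither evaluates $f$. Function values are known to help deterministic methods find stationary points in dimension one [2] and of nonsmooth functions [6].

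We show that the answer is yes for a standard smooth class in high dimension. For $0<\gamma\le1$, the function $f$ is *$\gamma$-quasar-convex* [4, 5] if

$$g(x)^T(x-x^*)\ge\gamma\,(f(x)-f^*)\quad\text{for all }x. \tag{1.3}$$

It is *star-convex* [10] if this holds with $\gamma=1$. It is *$\mu$-strongly star-convex* if

$$g(x)^T(x-x^*)\ge f(x)-f^*+\tfrac{\mu}{2}\|x-x^*\|^2\quad\text{for all }x. \tag{1.4}$$

Take the origin as the initial point and let $\|x^*\|\le R$. Under (1.3), steepest descent has error $O(LR^2/(\gamma N))$ after $N$ steps. Accelerated methods based on exact line or plane searches were given in [3, 9].

The closest earlier work is that of Hinder, Sidford and Sohoni [5]. They attain the error $LR^2/(\gamma N)^2$, up to logarithms, with $N$ evaluations of $f$ and $g$. They also prove a deterministic lower bound of this order. All these accelerated methods use function values. Wang and Wibisono [11] avoid function values by randomization. To our knowledge, no lower bound stronger than that of [5] was known for deterministic methods that use few function values or none.

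We count the two kinds of evaluation separately, as is done in [14] for upper bounds on convex functions. An *$(N,M)$-method*, where $N\ge1$ and $0\le M\le N$, is a deterministic rule that generates $x_1,\dots,x_{N+1}$. At each $x_k$ with $k\le N$ it receives $g_k$, and it may then request $f_k$. It makes at most $M$ such requests in total. Each point may depend in any way on the previous answers and the problem constants. Trial points of line searches are counted, and $x_{N+1}$ is the output.

In sufficiently high dimension we prove the following statements.

- Every $(N,M)$-method has worst-case error at least $cLR^2/((M+1)N\log 2N)$ on star-convex functions. Hence any polynomial improvement on steepest descent requires polynomially many function values.
- If $1/N\le\gamma\le1/\log 2N$, steepest descent is optimal among $(N,0)$-methods on $\gamma$-quasar-convex functions up to an absolute constant.
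- On strongly star-convex functions with large $\kappa=L/\mu$, deterministic gradient-only methods need $\Omega((\kappa/\log\kappa)\log(1/\varepsilon))$ gradients to reduce the distance to $x^*$ by a factor $\varepsilon\le1/4$.
- The first bound persists, with another constant, if every gap $f_k-f^*$ is supplied with a fixed, adversarial relative error.

Section 2 gives the motivation and the construction. Section 3 establishes its properties and the lower bounds. Section 4 compares them with upper bounds, and Section 5 concludes.

## 2. Motivation and Construction

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed, and logarithms are natural.

### 2.1. Motivation based on the modified secant equation

The number $\rho_k$ in (1.2) is twice the error of the trapezoidal rule for $f_{k+1}-f_k$. It can be of order $L\|s_k\|^2$, and a gradient-only method cannot see it. The function can therefore rise between two queries without changing either answer. This observation underlies the one-dimensional lower bound in [2]. Our difficulty is that a star-convex function can never rise along a ray towards $x^*$.

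We place the hidden rises in angular variables. Let $z$ be coordinates centered at the minimizer and let $S_i=z_1^2+\dots+z_i^2$. The functions $\log S_i$ and $\log S_{i-1}$ differ by a function of the ratio $S_{i-1}/z_i^2$, which is constant along rays. Adding this difference hides the $i$th coordinate without changing the radial derivative.

A gradient-only method forces us to reproduce only the *derivative* of the difference, and only at finitely many points. A small correction with narrow steep parts does this. The ratios have mutually orthogonal gradients, so the curvatures of the corrections do not add up.

To allow some function values, we divide the coordinates into blocks and give up one block for each value. Directions are chosen orthogonal to the earlier queries, which is the classical resisting oracle technique [1, 7].

### 2.2. The functions

Fix positive integers $m,J$ and a number $K\ge1000m$, and put

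$$G=1+\lfloor (N/m+M)/J\rfloor,\qquad B=2JG,\qquad d=2mB. \tag{2.1}$$

Fix a nondecreasing $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,1/4]$, $\chi=1$ on $[1/2,\infty)$ and $\chi'(3/8)>0$. Let

$$\omega(t)=\frac{m}{K\chi'(3/8)}\,\chi\Big(\frac38+\frac{Kt}{m}\Big).$$

Then $\omega'(0)=1$, $0\le\omega\le Cm/K$, $|\omega'|\le C$ and $|\omega''|\le CK/m$. Moreover, $\omega$ vanishes for $t\le-1/8$ and is constant for $t\ge1/8$.

Split $y\in\mathbb R^d$ into *blocks* $y_1,\dots,y_B\in\mathbb R^{2m}$, and split the blocks into $G$ consecutive *groups* of $2J$ blocks. The first $J$ blocks of each group are called *usable*. Positions $(b,i)$ are ordered lexicographically. For a block $b$ in group $r$, define

$$h_b=2^{1-r},\qquad z_b=y_b/h_b,\qquad S_{b,i}=\sum_{l\le i}z_{b,l}^2,\qquad \xi_{b,i}=\frac{S_{b,i-1}}{z_{b,i}^2}.$$

We also need the constants

$$a_b=\frac{2m}{h_b^2}\sum_{b'>b}h_{b'}^2,\qquad
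c_{b,i}=\begin{cases}1,& i\le m,\\ 1+a_b/m,& i>m,\end{cases}\qquad
t_{b,i}=\sum_{l>i}c_{b,l}.$$

They satisfy $a_b\le6Jm$, $c_{b,i}\le7J$ and $t_{b,i}\le8Jm$. For $2\le i\le2m$, let

$$H_{b,i}(\xi)=\frac{t_{b,i}}{2\xi(1+\xi)}+\frac{c_{b,i}}{2\xi}. \tag{2.2}$$

Call a set $\Xi_{b,i}\subset[1,\infty)$ *admissible* if it contains $i-1$, has at most $m+1$ elements, and has at most $2t$ elements in $[1,t]$ for every $t\ge1$. Lemma 3.1 assigns to such a set a $C^\infty$ function $T=T_{b,i}$ on $[0,\infty)$ such that

$$T'=H_{b,i}\ \text{ on }\Xi_{b,i},\qquad T(i-1)=\frac{8C_0Jm^2}{Ki}, \tag{2.3}$$

and, with $w=1+\xi$,

$$0\le T(\xi)\le\frac{CJm}{K}\Big(1+\frac mw\Big),\qquad w|T'(\xi)|\le CJ\Big(1+\frac mw\Big),\qquad w^2|T''(\xi)|\le CJK. \tag{2.4}$$

Note that $T(i-1)$ does not depend on the set. With $\bar z_b=m^{-1}\sum_{i>m}z_{b,i}$, define

$$P_b=\sum_{i=2}^{2m}\chi(z_{b,i}^2)\,T_{b,i}(\xi_{b,i}),\qquad
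Q_b=a_b\,\chi(z_{b+1,1}^2)\,\omega\Big(\frac{\bar z_b}{z_{b+1,1}}-1\Big),$$

and $Q_B=0$. A term is understood to be zero wherever its factor $\chi$ vanishes, so these functions are $C^\infty$. Let $y_{\le r}$ be the part of $y$ in the first $r$ groups, and set

$$W_r=\sum_{b\text{ in group }r}h_b^2(P_b+Q_b),\qquad
Z_r=\chi\Big(\frac{\|y_{\le r}\|^2}{2Jm\,4^{1-r}}\Big),$$

$$F(y)=\frac12\|y\|^2+\sum_{r=1}^GZ_rW_r. \tag{2.5}$$

Finally, let $U$ be an $n\times d$ matrix with orthonormal columns $u_{b,i}$, and let $\bar y$ have entries $\bar y_{b,i}=h_b$. Define

$$f(x)=F(\bar y-U^Tx)+\tfrac12\|x-UU^Tx\|^2,\qquad x^*=U\bar y. \tag{2.6}$$

### 2.3. Algorithm

The following procedure chooses $U$ and the sets $\Xi_{b,i}$ while answering a given $(N,M)$-method. It also reveals $\|x_k-x^*\|$ free of charge. Lemma 3.5 shows that each answer is determined at the time it is given.

**Algorithm 1 (Resisting oracle)**

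**Step 0:** Set $\Xi_{b,i}=\{i-1\}$ for all $b$ and all $i\ge2$. Set $(b,j)=(1,1)$ and $k=1$.

**Step 1:** Receive $x_k$. For each position up to and including $(b,j)$ that has no column yet, choose a unit column orthogonal to $x_1,\dots,x_k$ and to all previous columns.

**Step 2:** Let $y^k_{b',i}=h_{b'}-u_{b',i}^Tx_k$ for $(b',i)\le(b,j)$, and let $y^k_{b',i}=h_{b'}$ at later positions. For each $i>j$, insert $\xi_{b,i}(y^k)$ into $\Xi_{b,i}$. If $k=N+1$, go to Step 5.

**Step 3:** Fix the functions $T_{b',i}$ with $(b',i)\le(b,j)$ that are not yet fixed. Return $g_k$ and $\|x_k-x^*\|$.

**Step 4:** If $f_k$ is requested or $j=m$, *close* block $b$: fix its remaining functions $T_{b,i}$, return $f_k$ if requested, and move to the first position of the next usable block. Otherwise increase $j$ by one. Increase $k$ by one and go to Step 1.

**Step 5:** Fix the remaining functions $T_{b,i}$. Complete $U$ with orthonormal columns orthogonal to $x_1,\dots,x_{N+1}$.

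## 3. The properties of the construction and the lower bounds

**Lemma 3.1.** *There is an absolute constant $C_0$ such that, for every admissible set $\Xi_{b,i}$, some $C^\infty$ function $T$ satisfies (2.3) and (2.4).*

**Proof.** Write $\Xi=\Xi_{b,i}$ and $H=H_{b,i}$. By (2.2),

$$wH(\xi)+w^2|H'(\xi)|\le CJ(1+m/w)\qquad(\xi\ge1/2). \tag{3.1}$$

Take the indicator of the $1/(2K)$-neighborhood of $\{\log(a+m):a\in\Xi\}$, mollify it at radius $1/(4K)$, and compose with $\xi\mapsto\log(\xi+m)$. This gives a smooth $\varphi:[0,\infty)\to[0,1]$ with $\varphi=1$ on $\Xi$ and $|\varphi'(\xi)|\le CK/(\xi+m)$. It is supported in the union of the intervals

$$I_a=\{\xi:|\xi-a|\le2(a+m)/K\}\subset[a/2,3a/2],\qquad a\in\Xi.$$

By (3.1), $\int_{I_a}H\le CJ(a+m)^2/(Ka^2)$.

Let $\xi\le2m$. If $I_a$ meets $[\xi,2m]$, then $w/3\le a\le4m$. Admissibility and summation over dyadic intervals give $\sum_{a\in\Xi,\,a\ge w/3}a^{-2}\le C/w$. On the other hand, each of the at most $m+1$ intervals meeting $[2m,\infty)$ has $a\ge m$. Hence, for an absolute constant $C_0>0$,

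$$0\le\int_\xi^{2m}H\varphi\le\frac{C_0Jm^2}{Kw}\quad(\xi\le2m),\qquad \int_{2m}^\infty H\varphi\le\frac{CJm}{K}. \tag{3.2}$$

Next put

$$\Gamma(\xi)=\int_\xi^\infty\frac{1-\varphi(t)}{(1+t)^2}\,dt,\qquad\text{so that } 0\le\Gamma(\xi)\le\frac1w.$$

For $\xi\le2m$, an interval $I_a$ meeting $[\xi,\xi+w]$ has $a\le4w\le12m$. There are at most $8w$ such intervals, each of length at most $52m/K$. They cover at most half of $[\xi,\xi+w]$, and therefore

$$\Gamma(\xi)\ge\frac1{8w}\qquad(\xi\le2m). \tag{3.3}$$

Define

$$T(\xi)=\int_{2m}^{\xi}H\varphi+\lambda\,\frac{C_0Jm^2}{K}\,\Gamma(\xi),$$

where $\lambda$ is chosen to give the value of $T(i-1)$ in (2.3). By (3.2), $8/i\le\lambda\Gamma(i-1)\le9/i$, so $8\le\lambda\le72$. Now (3.2) and (3.3) give $T\ge0$ and the upper bound on $T$ in (2.4). Finally,

$$T'=H\varphi-\lambda\,\frac{C_0Jm^2}{Kw^2}\,(1-\varphi).$$

This equals $H$ on $\Xi$. The bounds on $T'$ and $T''$ follow from (3.1), the bound on $\varphi'$, and $m\le K$. ∎

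The next three lemmas hold for any choice of admissible sets.

**Lemma 3.2.** *The function (2.6) satisfies, for all $x$,*

$$g(x)^T(x-x^*)\ge\|x-x^*\|^2, \tag{3.4}$$

$$\frac12\|x-x^*\|^2\le f(x)\le\frac{1+\theta}{2}\|x-x^*\|^2,\qquad \theta=\frac{C_1Jm\log 2m}{K}. \tag{3.5}$$

*In particular, $x^*$ is its unique minimizer and $f^*=0$.*

**Proof.** For $y=\bar y-U^Tx$ we have $\|x-x^*\|^2=\|y\|^2+\|x-UU^Tx\|^2$. It thus suffices to prove the same inequalities for $F$ about the origin.

Every factor in $\sum_rZ_rW_r$ is nonnegative. Along a ray from the origin, the factors $T$ and $\omega$ are constant and the factors $\chi$ are nondecreasing. This proves (3.4) and the lower bound in (3.5).

For the upper bound, fix a block and drop its index. Call $i\ge2$ *active* if $z_i^2>1/4$. Only active indices contribute to $P$, and for them $1/(1+\xi_i)=z_i^2/S_i$. The first of these ratios is at most $1$, and each later one is at most $\log(S_i/S_{i-1})$. Their sum is thus at most $C\log(e+\|z\|^2)$. By (2.4) and the bound on $\omega$,

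$$P_b+Q_b\le\frac{CJm^2}{K}\log(e+\|z_b\|^2).$$

For $y\ne0$, put $\nu_r=\|y\|^2/(2Jm\,4^{1-r})$. Jensen's inequality over the $2J$ blocks of group $r$ gives

$$W_r\le\frac{CJm}{K}\,\|y\|^2\,\frac{\log(e+m\nu_r)}{\nu_r}.$$

If $Z_r\ne0$, then $\nu_r>1/4$. Since $\nu_{r+1}=4\nu_r$, the last fractions sum over these $r$ to at most $C\log2m$. ∎

**Lemma 3.3.** *The function (2.6) satisfies $\|\nabla^2f(x)\|\le C_2JK$ for all $x$.*

**Proof.** We first bound the Hessian of $P_b$ in the variables $z=z_b$, again dropping $b$. An inactive term vanishes together with its derivatives. For active $i$, put

$$\sigma_i=\log(S_i/z_i^2),\qquad \tau_i(\sigma)=T_i(e^\sigma-1).$$

Differentiation gives

$$\|\nabla\sigma_i\|^2=\frac4{z_i^2}-\frac4{S_i}\le16,\qquad |v^T\nabla^2\sigma_i\,v|\le\frac{2\|v\|^2}{S_i}+8v_i^2.$$

The vectors $\nabla\sigma_i$ are mutually orthogonal. Indeed, $\nabla\sigma_i$ is supported on the first $i$ coordinates and is orthogonal to $(z_1,\dots,z_i)$ by homogeneity. For $l>i$, the first $i$ components of $\nabla\sigma_l$ are proportional to $(z_1,\dots,z_i)$. Consequently,

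$$\sum_{i\text{ active}}(v^T\nabla\sigma_i)^2\le16\|v\|^2. \tag{3.6}$$

By (2.4), at $\sigma_i$ we have $\tau_i\le CJm$, $|\tau_i'|\le CJ(1+mz_i^2/S_i)$ and $|\tau_i''|\le CJK$. The product and chain rules then give

$$\big|v^T\nabla^2[\chi(z_i^2)\tau_i(\sigma_i)]v\big|\le CJK\big(v_i^2+(v^T\nabla\sigma_i)^2\big)+CJ\Big(\frac1{S_i}+\frac{mz_i^2}{S_i^2}\Big)\|v\|^2.$$

Over the active indices, $\sum1/S_i\le8m$. Also $\sum z_i^2/S_i^2\le8$, because the first term is at most $4$ and each later one is at most $1/S_{i-1}-1/S_i$. With (3.6), this yields $\|\nabla^2P_b\|\le CJK$.

Consider $Q_b$ next. Where $\chi(z_{b+1,1}^2)\ne0$ and the argument of $\omega$ lies in $[-1/8,1/8]$, we have $|z_{b+1,1}|\ge1/2$ and $|\bar z_b/z_{b+1,1}|\le2$. There the gradient and Hessian of this ratio are bounded by an absolute constant. Elsewhere only the factor $\chi$ can contribute derivatives. Hence $\|\nabla^2Q_b\|\le Ca_bK/m\le CJK$.

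The functions $P_b$ depend on pairwise disjoint sets of coordinates, and so do the functions $Q_b$. Since $h_b/h_{b+1}\le2$, we obtain in the variables $y$

$$\|\nabla^2W_r\|\le CJK,\qquad \Big\|\sum_rZ_r\nabla^2W_r\Big\|\le CJK. \tag{3.7}$$

It remains to treat the derivatives of $Z_r$. The argument of $\chi$ in $Z_{r+1}$ is at least four times that in $Z_r$, so it lies in $(1/4,1/2)$ for at most one $r$. For this $r$, put $\ell=\|y_{\le r}\|$. Then $\|\nabla Z_r\|\le C/\ell$ and $\|\nabla^2Z_r\|\le C/\ell^2$.

The function $W_r$ vanishes near the subspace $y_{\le r}=0$. For the last $Q_b$ of the group this follows from $\omega(t)=0$ for $t\le-1/8$, and for all other terms it follows from the factors $\chi$. Thus (3.7) gives $\|\nabla W_r\|\le CJK\ell$ and $W_r\le CJK\ell^2$. The remaining terms of $\nabla^2(Z_rW_r)$ are therefore at most $CJK$ in norm. ∎

**Lemma 3.4.** *Let $b$ be usable and $1\le j\le m$. Suppose that $z_{b',i}=1$ for all $(b',i)\ge(b,j)$, and that $\xi_{b,i}(y)\in\Xi_{b,i}$ for all $i>j$. Then:*

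*(i) The components of $\nabla F(y)$ after position $(b,j)$ vanish. The other components are determined by $y$ and the functions $T_{b',i}$ with $(b',i)\le(b,j)$.*

*(ii) The value $F(y)$ is determined by $y$ and the functions $T_{b',i}$ with $b'\le b$.*

**Proof.** In the group of $b$ and in every later group, the last $J$ blocks have all entries of $z$ equal to $1$. Hence $Z_r=1$ near $y$ for these groups. For an earlier group, $Z_r$ involves only blocks before $b$.

Let $b'\ge b$. Put $j'=j$ if $b'=b$, and $j'=1$ otherwise. We work in the variables $z=z_{b'}$, with coordinate vectors $e_i$, and drop the block index. For $i>j'$ we have $z_i=1$ and $\xi_i\in\Xi_i$; when $b'>b$, this is because $\xi_i=i-1$. By (2.3), the gradient of the $i$th term of $P_{b'}$ is $H_i(\xi_i)\nabla\xi_i$. Since

$$\frac{\nabla\xi_i}{\xi_i(1+\xi_i)}=\nabla\log S_{i-1}-\nabla\log S_i,\qquad \frac{\nabla\xi_i}{\xi_i}=\nabla\log S_{i-1}-2e_i,$$

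definition (2.2) gives

$$c_ie_i+\frac{t_i}{2}\nabla\log S_i+H_i(\xi_i)\nabla\xi_i=\frac{t_{i-1}}2\nabla\log S_{i-1}. \tag{3.8}$$

As $\omega'(0)=1$, the gradient of $\frac12\|z\|^2+Q_{b'}$ in this block is $\sum_{i\le j'}z_ie_i+\sum_{i>j'}c_ie_i$. Apply (3.8) for $i=2m,\dots,j'+1$, starting from $t_{2m}=0$. The gradient of the sum of $\frac12\|z\|^2$, $Q_{b'}$ and the terms $i>j'$ of $P_{b'}$ is then

$$\Big(1+\frac{t_{j'}}{S_{j'}}\Big)\sum_{i\le j'}z_ie_i. \tag{3.9}$$

For $b'>b$, expression (3.9) equals $(2m+a_{b'})e_1$. The only other contribution in this block comes from $Q_{b'-1}$, so

$$\nabla_{z_{b'}}F=\big(h_{b'}^2(2m+a_{b'})-h_{b'-1}^2a_{b'-1}\big)e_1=0.$$

For $b'=b$, expression (3.9) is supported on the first $j$ coordinates and involves no function $T$. The terms of $F$ not yet considered involve, near $y$, only coordinates and functions $T$ at positions up to $(b,j)$. This proves (i).

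For (ii), each $T_{b',i}$ with $b'>b$ is evaluated at $i-1$, where its value is prescribed by (2.3). ∎

**Lemma 3.5.** *Let $n\ge d+N+1$. For every $(N,M)$-method, even one that also receives the distances $\|x_k-x^*\|$, Algorithm 1 is well defined. Its answers are those of the final function (2.6), and*

$$\|x^*\|^2=4Jm\sum_{r=1}^G4^{1-r},\qquad \|x_k-x^*\|^2\ge2Jm\,4^{1-G}\quad(1\le k\le N+1). \tag{3.10}$$

**Proof.** A block is closed either after $m$ queries or after a request for a value. Thus at most $N/m+M<JG$ blocks are closed, and the usable blocks do not run out. The bound on $n$ leaves room for all columns of $U$.

A query made at position $(b,j)$ inserts into $\Xi_{b,i}$, for $i>j$, one number that is at least $i-j$. Different queries in a block have different $j\le m$. Hence all sets remain admissible. No set is changed after its function $T$ has been fixed.

If $x_k$ is received at $(b,j)$, every column from position $(b,j)$ onwards is orthogonal to $x_k$. Therefore $y^k=\bar y-U^Tx_k$, whatever happens later. Both $x_k-UU^Tx_k$ and $\|x_k-x^*\|$ are already known in Step 3. By Step 2, the point $y^k$ satisfies the hypotheses of Lemma 3.4. Part (i) shows that

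$$g_k=-U\nabla F(y^k)+(x_k-UU^Tx_k)$$

is independent of all later choices. Part (ii) shows the same for $f_k$ once block $b$ is closed.

The formula for $\|x^*\|$ follows from (2.6). The last $J$ blocks of $y^k$ have all entries equal to $2^{1-G}$, which gives the inequality in (3.10). ∎

We can now prove the lower bounds. We use the rescaling $f(x)\mapsto\alpha f(\beta x)$ with $\alpha,\beta>0$ fixed in advance. It preserves (1.3) and the ratio $L/\mu$. A method for the rescaled problem defines a method with the same $N$ and $M$ for the original problem.

**Theorem 3.1.** *Let $L,R>0$, $0<\gamma\le1$, $N\ge1/\gamma$, $0\le M\le N$ and $n\ge18N$. Put $m=\lceil N/(M+1)\rceil$. For every $(N,M)$-method there is a $\gamma$-quasar-convex function $f\in C^\infty(\mathbb R^n)$, with an $L$-Lipschitz gradient and a unique minimizer of norm $R$, such that*

$$\min_{1\le k\le N+1}f(x_k)-f^*\ \ge\ \frac{cLR^2}{\gamma N\,\big(1+\gamma(M+1)\log2m\big)}. \tag{3.11}$$

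*In particular, for star-convex functions the error is at least $cLR^2/((M+1)N\log 2N)$.*

**Proof.** Let $C_3=\max\{2000,2C_1\}$, and take

$$J=2(M+1),\qquad K=C_3m(1+\gamma J\log2m).$$

Since $N/m+M\le2M+1<J$, we have $G=1$. Also $Jm\le2(N+M)\le4N$, so $d=4Jm\le16N$ and Lemma 3.5 applies. It gives $\|x^*\|^2=R_0^2:=4Jm$ and $\|x_k-x^*\|^2\ge R_0^2/2$.

Let $f_0$ denote the function (2.6), and put

$$f(x)=f_0(x)+\frac{R_0^2}{16\gamma}\,\chi\Big(\frac{\|x-x^*\|^2}{R_0^2}\Big).$$

At every query, the added term has zero gradient and the known value $R_0^2/(16\gamma)$. We may therefore run Algorithm 1 against the given method, adding this constant to each value before passing it on.

Our choice of $K$ gives $\theta\le1/(2\gamma)$. Using $\chi(t)\le4t$ for $t\ge0$ and Lemma 3.2, we obtain

$$\gamma f(x)\le\Big(\frac\gamma2+\frac14+\frac14\Big)\|x-x^*\|^2\le\nabla f_0(x)^T(x-x^*)\le\nabla f(x)^T(x-x^*).$$

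Thus $f$ is $\gamma$-quasar-convex, with unique minimizer $x^*$ and $f^*=0$. By Lemma 3.3 and $1/\gamma\le N$,

$$\|\nabla^2f\|\le C_2JK+C/\gamma\le L_0:=CN\big(1+\gamma(M+1)\log2m\big).$$

Finally, $f(x_k)\ge R_0^2/(16\gamma)$ for every $k$. Replacing $f$ by $\frac{LR^2}{L_0R_0^2}f(R_0x/R)$ proves (3.11). ∎

**Theorem 3.2.** *Let $R>0$, and let $\kappa=L/\mu$ exceed a sufficiently large absolute constant. Let $n$ be sufficiently large in terms of $N$ and $\kappa$. For every $(N,M)$-method there is a $\mu$-strongly star-convex function with an $L$-Lipschitz gradient and $\|x^*\|=R$ such that*

$$\min_{1\le k\le N+1}\|x_k-x^*\|\ge\frac R2\exp\left(-C\,\frac{N\log\kappa}{\kappa}-C\sqrt{\frac{NM\log\kappa}{\kappa}}\right). \tag{3.12}$$

*Consequently, a guarantee $\|x_{N+1}-x^*\|\le\varepsilon R$ with $0<\varepsilon\le1/4$ requires*

$$N\ge\frac{c\,\kappa}{\log\kappa}\cdot\frac{\log^2(1/\varepsilon)}{M+\log(1/\varepsilon)}. \tag{3.13}$$

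**Proof.** Take $K=C_3Jm\log2m$. Then $\theta\le1/2$, and Lemma 3.2 gives (1.4) with $\mu=1/2$. By Lemma 3.3, the condition number is at most $C_4J^2m\log2m$, where we may assume $C_4\ge2$. Put

$$D=\frac{\kappa}{C_4\log\kappa}\ge1,\qquad J=\max\Big\{1,\Big\lfloor\sqrt{MD/N}\Big\rfloor\Big\},\qquad m=\lfloor D/J^2\rfloor.$$

Since $M\le N$, we have $J^2\le D$. Hence $m\ge1$ and $m\ge D/(2J^2)$. Also $2m\le\kappa$, so the condition number is at most $\kappa$. Moreover,

$$G-1\le\frac{N}{mJ}+\frac MJ\le\frac{2NJ}{D}+\frac MJ\le\frac{2N}{D}+4\sqrt{\frac{NM}{D}}.$$

By (3.10), $\|x_k-x^*\|\ge\frac12\,2^{1-G}\|x^*\|$. Rescaling proves (3.12).

If the right side of (3.12) is at most $\varepsilon R$, one of the two terms in its exponent has absolute value at least $\frac14\log(1/\varepsilon)$. Either case implies (3.13). ∎

**Theorem 3.3.** *Let $L,R>0$, $0<\delta\le1$ and $n\ge18N$. Suppose that an $(N,M)$-method also receives, at every query, the distance $\|x_k-x^*\|$ and a number $v_k$ with*

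$$v_k\le f(x_k)-f^*\le(1+\delta)v_k.$$

*Then there are a star-convex function with an $L$-Lipschitz gradient and $\|x^*\|=R$, and a choice of such numbers $v_k$, for which*

$$\min_{1\le k\le N+1}f(x_k)-f^*\ge\frac{c\,\delta LR^2}{(M+1)N\log2N}.$$

**Proof.** Choose $m$ and $J$ as in Theorem 3.1, and take $K=C_3Jm\log(2m)/\delta$. Then $\theta\le\delta\le1$, so (2.6) is star-convex by Lemma 3.2. By (3.5), the oracle may return $v_k=\frac12\|x_k-x^*\|^2$, which it already knows. Lemma 3.5 gives $f(x_k)\ge\|x^*\|^2/4$, and Lemma 3.3 gives

$$\|\nabla^2f\|\le C(M+1)N\log(2N)/\delta.$$

Rescaling finishes the proof. ∎

## 4. Comparison with upper bounds

We first recall the bound for steepest descent, $x_{k+1}=x_k-g_k/L$ with $x_1=0$. Put $\Delta_k=f_k-f^*$. The inequality $\|g_k\|^2\le2L(\Delta_k-\Delta_{k+1})$ and (1.3) give

$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-\frac{2\gamma}{L}\Delta_k+\frac2L(\Delta_k-\Delta_{k+1}).$$

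The gaps $\Delta_k$ are nonincreasing and $\Delta_1\le LR^2/2$, so summation yields

$$\Delta_{N+1}\le\frac{LR^2}{\gamma N}. \tag{4.1}$$

Under (1.4), the same computation gives $\|x_{k+1}-x^*\|^2\le(1-1/\kappa)\|x_k-x^*\|^2$. For $M=0$, Theorem 3.2 is therefore sharp up to the factor $\log\kappa$.

For methods with function values we use the following result of [5]. *If $f$ is $\gamma$-quasar-convex with an $L$-Lipschitz gradient and $\|x^*\|\le R$, a deterministic method finds a point with error at most $\varepsilon\le LR^2$ in $O(A\log(2+A))$ function and gradient evaluations, where $A=\gamma^{-1}R\sqrt{L/\varepsilon}$.*

Table 4.1 combines these bounds with Theorem 3.1.

**TABLE 4.1** (Optimal deterministic worst-case error divided by $LR^2$, up to constants, for $n\ge18N$ and $\gamma N\ge1$)

| Class | Function values | Lower bound | Upper bound |
|---|---|---|---|
| Star-convex | $M=0$ | $1/(N\log2N)$ | $1/N$ |
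| Star-convex | $M=N$ | $1/N^2$ | $\log^2(2N)/N^2$ |
| Quasar-convex, $\gamma\le1/\log2N$ | $M=0$ | $1/(\gamma N)$ | $1/(\gamma N)$ |
| Quasar-convex | $M=N$ | $1/(\gamma N)^2$ | $\log^2(2N)/(\gamma N)^2$ |

The lower bounds for $M=N$ recover the known bounds of [5, 7]. Those for $M=0$ are new to our knowledge.

Between these extremes, let $0<a\le1$. A deterministic method that guarantees the error $O(LR^2N^{-1-a})$ on star-convex functions in all dimensions must use $\Omega(N^a/\log N)$ function values in the worst case. To attain the order $N^{-2}$ up to logarithms, it needs $N$ function values up to logarithms.

## 5. Conclusion

(i) On smooth star-convex problems of high dimension, withholding function values squares the deterministic complexity, up to logarithms. It rises from $\sqrt{LR^2/\varepsilon}$ to $LR^2/\varepsilon$. The lower bound covers every deterministic conjugate gradient, quasi-Newton or momentum method whose directions and steplengths are computed from gradients alone.

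(ii) This confirms the premise of [13] that function values can matter on large nonconvex problems. It does not show that the particular formula of [13] attains the accelerated order.

(iii) The proofs use determinism in an essential way, because the corrections are fitted to the actual queries. They do not apply to randomized methods such as that of [11].

(iv) Two gaps remain. We do not know whether the factor $\log2N$ can be removed when $\gamma=1$ and $M=0$. We also have no matching upper bound when $M$ is an intermediate power of $N$.
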